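# Necessary and sufficient conditions for uniform bias and variance expansions of gamma and beta kernel density derivative estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Hirukawa (2024) expanded the bias and variance of gamma and beta kernel estimators of a first density derivative, pointwise and under a bounded, Hölder-continuous third derivative. For i.i.d. data from a nondegenerate distribution with a logarithmic moment at the boundary, we determine exactly when such expansions hold uniformly on compact sets that include the boundary. Let $\rho(x)=x$ for the gamma kernel and $\rho(x)=x(1-x)$ for the beta kernel. The mean of the estimator of $f^{(r)}$ has an expansion in the smoothing parameter $b$ with remainder $o(b^m)$ if and only if $f$ has $r+m$ continuous derivatives up to the boundary, has $r+2m$ in the interior, and $\rho^jf^{(r+m+j)}$ vanishes at the boundary for $1\le j\le m$. For $m\ge2$, necessity is proved when $\liminf b_{n+1}/b_n>0$. The variance expansion, whose published boundary constant we correct, holds if and only if $f$ is continuous. For the gamma kernel and positive $f$, its relative error vanishes uniformly on the whole half-line if and only if $\log f(t^2)$ is uniformly continuous. We also find the pointwise minimax rates on sufficiently large balls of the associated weighted classes.

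**Keywords:** Beta kernel; boundary behaviour; converse theorem; density derivative estimation; gamma kernel.

## 1. Introduction

This paper asks which distributions obey the bias and variance expansions used in asymmetric kernel estimation of density derivatives. The gamma and beta kernels of Chen (2000, 1999) are designed for data on $\mathbb R_+$ and $[0,1]$. Their appeal lies near the boundary and in a sparse right tail, so it matters whether the expansions are valid there.

Dobrovidov and Markovich (2014) studied the derivative of the modified gamma kernel estimator. Our starting point is Theorem 2.1 of Funke and Hirukawa (2024), hereafter FH, on the first derivatives of the ordinary gamma and beta kernel estimators. It assumes that $f^{(3)}$ is bounded and Hölder-continuous. It gives the $O(b)$ term of the bias, and a variance of order $n^{-1}b^{-3/2}$ in the interior and $n^{-1}b^{-3}$ at the boundary.

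More is known about estimating the density itself. Igarashi and Kakizawa (2020) give higher-order bias corrections, and Hirukawa et al. (2022) give uniform rates on expanding compact sets. Bertin and Klutchnikoff (2011) and Ouimet (2026) study minimaxity over Hölder balls.

Related results also appear in approximation theory. Gonska et al. (2014) prove higher-order formulae for beta operators. Volkov (2026) obtains differentiated expansions of every order for a different family, the sample-mean operators. He assumes $r+2m$ continuous derivatives and works away from the boundary. Converse results are classical for Bernstein-type operators and their combinations, both in the interior (May 1976) and up to the endpoints (Ditzian and Totik 1987; Draganov 2015). We know of no characterisation of the distributions for which gamma or beta kernel density derivative estimators ('KDDEs') have expansions that are uniform up to the boundary.

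We improve the theorem of FH in three respects. All results cover every derivative order $r$ and assume i.i.d. sampling from a nondegenerate distribution with a logarithmic moment at the boundary.

First, for every expansion order $m$ we give a necessary and sufficient condition for the bias expansion to hold uniformly on compact sets, boundary included. The converse does not presuppose a density or the form of the coefficients. For $m\ge2$ it requires $\liminf b_{n+1}/b_n>0$. Each further term costs two derivatives in the interior but only one at the boundary.

Second, the variance expansion holds in the same uniform sense exactly when there is a continuous density. Its boundary constant differs from the one stated by FH. For the gamma kernel and a positive density, we also find the exact condition under which the relative error vanishes uniformly on $\mathbb R_+$.

Third, extrapolated KDDEs attain the pointwise minimax rate on large balls of the weighted classes that emerge, uniformly over bounded design points.

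Two methods are borrowed. The exact formula for the mean follows the probabilistic calculus of Adell et al. (1993) and Adell and Lekuona (2000). The interior part of the converse is a duality argument of the kind used by May (1976). The main step is the converse at the boundary. There we rescale and prove a Liouville-type statement, a strategy familiar from elliptic regularity (Simon 1997).

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The Appendix contains the proofs.

We write $\Psi$ for the digamma function, $\Psi_j$ for its $j$th derivative, $\phi$ for the standard normal density and $a_+=\max(a,0)$. The support is $S$ and its interior is $S^\circ$. For functions on $S$, 'locally uniformly' means uniformly on each compact subset of $S$, *endpoints included*. A design point $x=x_n$ is 'interior' if $\rho(x)/b\to\infty$. It is 'boundary' if $x/b$, or $(1-x)/b$ for the beta kernel, tends to some $\kappa\in[0,\infty)$.

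## 2. Estimators and their large-sample properties

### 2.1. The estimators

For the gamma kernel ($\mathcal J=G$) let $S=[0,\infty)$ and $\rho(x)=x$. For the beta kernel ($\mathcal J=B$) let $S=[0,1]$ and $\rho(x)=x(1-x)$. The kernels are, respectively,

$$
K_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad K_{x,b}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}}.
$$

Fix an integer $r\ge0$. The KDDE and its weight function are

$$
\hat f_b^{(r)}(x)=\frac1n\sum_{i=1}^nW_{x,b}(X_i),\qquad W_{x,b}(u)=\frac{\partial^r}{\partial x^r}K_{x,b}(u).
$$

FH treat $r=1$. Put $V_b(x)=\int_SW_{x,b}^2(u)\,du$ and $\sigma=\sigma_b(x)=[b\{\rho(x)+b\}]^{1/2}$.

To describe the bias, take independent random variables as follows. The variables $\xi$ and $\xi'$ are gamma with unit scale and shapes $x/b+1$ and $(1-x)/b+1$, the $\zeta_i$ are standard exponential, and the $U_i$ are uniform on $[0,1]$. With sums over $1\le i\le r$, define

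$$
Y=Y_{x,b}=\begin{cases}b\left(\xi+\sum U_i\zeta_i\right),&\mathcal J=G,\\[1mm] \dfrac{\xi+\sum U_i\zeta_i}{\xi+\xi'+\sum\zeta_i},&\mathcal J=B,\end{cases}
\qquad
\lambda_k(b)=\begin{cases}1,&\mathcal J=G,\\ \prod_{i=2}^{r+k+1}(1+ib)^{-1},&\mathcal J=B.\end{cases}
$$

Let $T_bg(x)=\lambda_0(b)Eg(Y)$. Lemma A.2 shows that $E\hat f_b^{(r)}=T_bf^{(r)}$ whenever $f^{(r)}$ is continuous with polynomial growth. The mean is therefore a positive smoothing of $f^{(r)}$, although $W_{x,b}$ changes sign when $r\ge1$.

Let $M_k(x,b)=\lambda_0(b)E(Y-x)^k$, which is rational in $b$ by Lemma A.3. Let $a_{j,k}(x)$ be the coefficient of $b^j$ in the Taylor series of $M_k/k!$ at $b=0$, and put

$$
\mathcal A_jg=\sum_{k=0}^{2j}a_{j,k}\,g^{(k)}.
$$

Values at endpoints are understood as limits. We have $\mathcal A_0g=g$ and

$$
\mathcal A_1g=\frac\rho2\,g''+\Big(1+\frac r2\Big)\rho'g'-\mathbf 1\{\mathcal J=B\}\frac{r(r+3)}2\,g. \tag{1}
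$$

### 2.2. Regularity conditions

**Assumption 2.1.** The $X_i$ are i.i.d. with a distribution $P$ that is not a point mass. Moreover, $P(S^\circ)=1$ and $E[|\log\rho(X_1)|^{2r}\mathbf 1\{\rho(X_1)<1\}]<\infty$.

**Assumption 2.2.** $b=b_n>0$ and $b_n\to0$.

**Assumption 2.3.** $\liminf_nb_{n+1}/b_n>0$.

Assumption 2.1 does not require a density, and it holds for every density that is bounded near the endpoints. By dominated convergence, it makes the mean and variance of the KDDE finite and continuous on $S$. Assumption 2.3 holds whenever $b_n\asymp n^{-a}$. It is used only for the converse at orders $m\ge2$.

The smoothness classes are as follows.

- For $m\ge0$, $\mathcal D_m$ consists of the $g\in C^m(S)\cap C^{2m}(S^\circ)$ such that $\rho^jg^{(m+j)}\to0$ at each finite endpoint of $S$, for $1\le j\le m$.
- For $m\ge1$, $\mathcal D_m^\infty$ consists of the $g\in C^{m-1}(S)\cap C^{2m-1}(S^\circ)$ such that $g^{(2m-1)}$ is locally absolutely continuous on $S^\circ$ and $\rho^jg^{(m+j)}$ is essentially bounded on bounded sets, for $0\le j\le m$.

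Thus $\mathcal D_m\subset\mathcal D_m^\infty\subset\mathcal D_{m-1}$. Neither class restricts behaviour at infinity.

### 2.3. Convergence properties of the estimators

#### 2.3.1. Local property

**Bias-Variance Tradeoff.** We begin with the mean.

**Theorem 2.1.** *Let $\mathcal J\in\{G,B\}$ and let Assumptions 2.1–2.2 hold. For the 'only if' statements with $m\ge2$, let Assumption 2.3 hold as well.*

*(i) Let $m\ge0$. There are functions $c_0,\dots,c_m:S\to\mathbb R$ with*

$$
E\hat f_b^{(r)}(x)=\sum_{j=0}^mc_j(x)b^j+o(b^m)\quad\text{locally uniformly}
$$

*if and only if $P$ has a density $f\in C^r(S)$ with $f^{(r)}\in\mathcal D_m$.*

*(ii) Let $m\ge1$. There are functions $c_0,\dots,c_{m-1}:S\to\mathbb R$ with*

$$
E\hat f_b^{(r)}(x)=\sum_{j=0}^{m-1}c_j(x)b^j+O(b^m)\quad\text{locally uniformly}
$$

*if and only if $P$ has a density $f\in C^r(S)$ with $f^{(r)}\in\mathcal D_m^\infty$.*

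*In both cases $c_j=\mathcal A_jf^{(r)}$.*

For $r=m=1$, formula (1) gives the bias coefficient of FH. Their expansion therefore holds locally uniformly exactly when $f\in C^2(S)\cap C^3(S^\circ)$ and $\rho f^{(3)}\to0$ at the boundary. Neither Hölder continuity nor boundedness of $f^{(3)}$ is needed.

**Theorem 2.2.** *Let $\mathcal J\in\{G,B\}$ and let Assumptions 2.1–2.2 hold.*

*(i) Uniformly in $x\in S$, $V_b(x)\asymp\sigma^{-2r-1}$. Moreover,*

$$
V_b(x)\sim\begin{cases}\dfrac{\Gamma(r+1/2)}{2\pi\{b\rho(x)\}^{r+1/2}}&\text{for interior }x,\\[2mm] b^{-2r-1}v_r(\kappa)&\text{for boundary }x,\end{cases}
$$

*where*

$$
v_r(\kappa)=\frac{\partial^{2r}}{\partial s^r\partial t^r}\,\frac{\Gamma(s+t+1)}{2^{s+t+1}\Gamma(s+1)\Gamma(t+1)}\bigg|_{s=t=\kappa}.
$$

*(ii) The ratio $n\operatorname{Var}\{\hat f_b^{(r)}(x)\}/V_b(x)$ converges locally uniformly to a real-valued function if and only if $P$ has a density $f\in C(S)$. The limit is then $f(x)$.*

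For $r=1$ the interior constant is $1/(4\sqrt\pi)$, as in FH. The boundary constant is

$$
v_1(\kappa)=\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}\Big[\{\Psi(2\kappa+1)-\Psi(\kappa+1)-\log2\}^2+\Psi_1(2\kappa+1)\Big].
$$

FH state $1/(2\kappa)$ in place of the bracket. Their proof reaches the bracket, but then applies an approximation that requires $x/b\to\infty$. At $\kappa=1$ the bracket is about $0.432$ rather than $1/2$, and it stays finite as $\kappa\to0$.

**Mean Squared Error ('MSE').** If $f^{(r)}\in\mathcal D_1$, the two theorems give one locally uniform formula for all design points:

$$
MSE\{\hat f_b^{(r)}(x)\}=b^2\{\mathcal A_1f^{(r)}(x)\}^2+\frac{f(x)V_b(x)}n+o\Big(b^2+\frac{V_b(x)}n\Big).
$$

Higher smoothness can be exploited by the usual extrapolation (see Igarashi and Kakizawa 2020 for $r=0$):

$$
\tilde f_{b}^{(r)}=\sum_{l=1}^m(-1)^{l-1}\binom ml\hat f_{lb}^{(r)}.
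$$

Let $\Theta_m(L)$ be the set of densities $f\in C^r(S)$ with $f^{(r)}\in\mathcal D_m^\infty$ and

$$
\sum_{k=0}^{r+2m}\operatorname*{ess\,sup}_S\,\rho^{(k-r-m)_+}|f^{(k)}|\le L.
$$

**Theorem 2.3.** *Let $m\ge1$, let $L$ be sufficiently large in terms of $r$ and $m$, and let the sample be i.i.d. As $n\to\infty$, uniformly for $x$ in a compact subset of $S$,*

$$
\inf_{\hat\theta}\sup_{f\in\Theta_m(L)}E\{\hat\theta-f^{(r)}(x)\}^2\asymp\epsilon_n(x):=\min\Big[\{n\rho(x)^{r+1/2}\}^{-\frac{4m}{4m+2r+1}},\ n^{-\frac{2m}{2m+2r+1}}\Big].
$$

*The infimum is over all estimators, and $\tilde f_b^{(r)}(x)$ with $b=\epsilon_n(x)^{1/(2m)}$ attains this order.*

For $r=1$, the rates $n^{-4/7}$ and $n^{-2/5}$ of FH become $n^{-4m/(4m+3)}$ and $n^{-2m/(2m+3)}$. The slower boundary rate is unavoidable on $\Theta_m(L)$, where $f^{(r+2m)}$ may blow up at the boundary. We do not claim that it is optimal when that derivative is bounded.

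#### 2.3.2. Global property

For the beta kernel the results above are already uniform on $S$. For the gamma kernel the density becomes small in the right tail, so the relevant question concerns relative error.

**Theorem 2.4.** *Let $\mathcal J=G$, let Assumptions 2.1–2.2 hold, and let $P$ have a density $f:[0,\infty)\to(0,\infty)$. Then*

$$
\sup_{x\ge0}\left|\frac{n\operatorname{Var}\{\hat f_b^{(r)}(x)\}}{f(x)V_b(x)}-1\right|\to0
$$

*if and only if $t\mapsto\log f(t^2)$ is uniformly continuous on $[0,\infty)$.*

The condition depends neither on $r$ nor on how fast $b_n$ tends to zero.

## 3. Examples

Let $f(x)=x^\alpha\psi(x)$, where $\alpha>-1$ is not an integer, $\psi\in C^\infty(S)$ and $\psi(0)>0$. Then $f\in C^r(S)$ and $f^{(r)}\in\mathcal D_m$ exactly when $\alpha>r+m$. Boundedness of $f^{(r+2m)}$ near zero would require $\alpha>r+2m$.

For $r=m=1$, gamma densities with shape between 3 and 4 thus satisfy the uniform bias expansion, although they violate the smoothness assumption of FH. The $\mathrm{Beta}(2.5,2)$ density in the simulations of FH has $\alpha=3/2$. Its bias is not uniformly $O(b)$ for any sequence $b_n\to0$, yet its variance expansion is uniformly valid.

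The condition of Theorem 2.4 holds for all Lomax densities. For $f(x)\propto\exp(-x^\alpha)$ with $\alpha>0$, it holds exactly when $\alpha\le1/2$. In particular, it fails for the exponential density.

## 4. Conclusion

For i.i.d. data under Assumption 2.1, the sufficient smoothness condition of FH has been replaced by exact conditions for locally uniform expansions, at all derivative and bias orders. We do not know whether Assumption 2.3 can be dropped from the converse when $m\ge2$. Multivariate supports and a data-driven choice of $m$ are not treated here.

## Appendix

Throughout, $b\le1$, and $c,C$ are positive constants that may change from line to line. When $x$ is said to be bounded, they may depend on the bound. For $\mathcal J=B$, the endpoint 1 is handled by the reflection $u\mapsto1-u$. Write $\mu_b(x)=EW_{x,b}(X_1)$ and $Q_b(x)=EW_{x,b}^2(X_1)$, so that $n\operatorname{Var}\hat f_b^{(r)}=Q_b-\mu_b^2$. A superscript $G$ marks objects belonging to the gamma kernel.

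### A.1. A list of useful results

Let $I_0(x,u)=x\log(x/u)-x+u$. Put $I=I_0(x,u)$ for $\mathcal J=G$ and $I=I_0(x,u)+I_0(1-x,1-u)$ for $\mathcal J=B$. For $x,u\in S^\circ$,

$$
K_{x,b}(u)=K_{x,b}(x)e^{-I/b},\qquad I\ge I_0(x,u)\ge(\sqrt u-\sqrt x)^2. \tag{A1}
$$

The last inequality follows from $\log\sqrt{u/x}\le\sqrt{u/x}-1$.

#### A.1.1. Lemma A.1

*(i) Let $\rho(x)\ge b$, $\tau=\{b\rho(x)\}^{1/2}$ and $u=x+\tau z$. Then*

$$
\tau^{r+1}|W_{x,b}(u)|\le Ce^{-I/(2b)}\le C'e^{-|z|/4}.
$$

*As $\rho(x)/b\to\infty$, $\tau^{r+1}W_{x,b}(u)\to(-1)^r\phi^{(r)}(z)$ uniformly for bounded $z$.*

*(ii) Let $b\to0$ and $x/b\to\kappa<\infty$. For $z>0$,*

$$
b^{r+1}W_{x,b}(bz)\to\partial_\kappa^r\{z^\kappa e^{-z}/\Gamma(\kappa+1)\},
$$

*and the left side is eventually bounded in absolute value by $C(1+|\log z|)^re^{-z/2}$ for all $z>0$.*

*(iii) For small $b$ and all $x\in S$, $V_b(x)\asymp\sigma^{-2r-1}$ and $\int|W_{x,b}|\le C\sigma^{-r}$. For any $\delta,N>0$, $\sup_{|u-x|\ge\delta}|W_{x,b}(u)|=O(b^N)$ uniformly for bounded $x$.*

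#### A.1.2. Lemma A.2

*If $F\in C^r(S)$ and $F^{(r)}$ has at most polynomial growth, then $\int_SW_{x,b}(u)F(u)\,du=T_bF^{(r)}(x)$ for all $x\in S$.*

#### A.1.3. Lemma A.3

*There are polynomials $s_{k,i}$, with $s_{2j,j}=(2j-1)!!$, such that*

$$
M_k(x,b)=\lambda_k(b)\sum_{0\le i\le k/2}s_{k,i}(x)\rho(x)^ib^{k-i}. \tag{A2}
$$

*Consequently:*

*(i) $E|Y-x|^k\le C_k\sigma^k$.*

*(ii) The function $a_{j,k}$ is a polynomial divisible by $\rho^{(k-j)_+}$. It vanishes for $k>2j$, and $a_{j,2j}=\rho^j/(2^jj!)$.*

*(iii) For bounded $x$, $|M_k/k!-\sum_{j<m}a_{j,k}b^j|\le Cb^m(\rho+b)^{(k-m)_+}$.*

*(iv) As $b\to0$, $b^{j-k}a_{j,k}(bz)\to a_{j,k}^G(z)$ uniformly for bounded $z\ge0$. The limit is a constant multiple of $z^{k-j}$ if $j\le k\le2j$, and zero otherwise.*

*(v) For integers $i\ge m$, $\mathcal A_m^Gz^i$ is a positive multiple of $z^{i-m}$.*

#### A.1.4. Lemma A.4

*Let $\|g\|_m=\sum_{k=0}^{2m}\operatorname{ess\,sup}\rho^{(k-m)_+}|g^{(k)}|$ and*

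$$
R_bg=b^{-m}\Big(T_bg-\sum_{j<m}b^j\mathcal A_jg\Big).
$$

*(i) If $m\ge1$, $g\in\mathcal D_m^\infty$ and $\|g\|_m<\infty$, then $|R_bg(x)|\le C\|g\|_m$ for bounded $x$.*

*(ii) If $m\ge0$ and $g\in\mathcal D_m$ has bounded support, then $R_bg\to\mathcal A_mg$ locally uniformly as $b\to0$.*

#### A.1.5. Proof of Lemma A.1

(i) Put $\kappa=x/b$, $\kappa'=(1-x)/b$ and $\ell_j=\tau^j\partial_x^j\log K_{x,b}(u)$. For $\mathcal J=G$,

$$
\ell_1=\frac\tau b\{\log(u/x)+\log\kappa-\Psi(\kappa+1)\},\qquad \ell_j=-\Big(\frac\tau b\Big)^j\Psi_{j-1}(\kappa+1)\quad(j\ge2).
$$

For $\mathcal J=B$, add to $\ell_j$ the same expression in $(1-u,1-x,\kappa')$, multiplied by $(-1)^j$. By Faà di Bruno's formula, $\tau^rW_{x,b}/K_{x,b}$ is the complete Bell polynomial in $\ell_1,\dots,\ell_r$.

The quantity $(\tau/b)^2=\rho/b\ge1$ is at most $\kappa$, and also at most $\kappa'$ for $\mathcal J=B$. Recall that $\Psi(\kappa+1)=\log\kappa+O(1/\kappa)$, $\Psi_1(\kappa+1)\sim1/\kappa$ and $\Psi_{j-1}(\kappa+1)=O(\kappa^{1-j})$. Hence $\ell_j=O\{(\rho/b)^{1-j/2}\}$ for $j\ge2$.

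With $y=\log(u/x)$ we have $I_0/b=\kappa(e^y-1-y)\ge c\kappa\min(y^2,|y|)$. This and its reflected version give $|\ell_1|\le C(1+I/b)$. By Stirling's formula, $\tau K_{x,b}(x)$ is bounded. So (A1) gives

$$
\tau^{r+1}|W_{x,b}(u)|\le C(1+I/b)^re^{-I/b}\le Ce^{-I/(2b)}.
$$

By reflection we may assume $x\le2\rho$. Since $\tau\le\rho$,

$$
\frac Ib\ge\frac{(u-x)^2}{2b(u+x)}\ge\frac{z^2}{8+2|z|}\ge\frac{|z|}2-2,
$$

which proves the second bound.

As $\rho/b\to\infty$ with $z$ bounded, we have $\tau K_{x,b}(x)\to(2\pi)^{-1/2}$, $I/b\to z^2/2$ and $(\ell_1,\ell_2,\ell_3,\dots)\to(z,-1,0,\dots)$. The Bell polynomial at this point is the Hermite polynomial $(-1)^r\phi^{(r)}(z)/\phi(z)$.

(ii) Again write $\kappa=x/b$. For $\mathcal J=G$, $bK_{x,b}(bz)=z^\kappa e^{-z}/\Gamma(\kappa+1)$, and the claims follow by differentiation. For $\mathcal J=B$ and $z<1/b$,

$$
bK_{x,b}(bz)=\{1+o(1)\}\frac{z^\kappa(1-bz)^{1/b-\kappa}}{\Gamma(\kappa+1)},
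$$

$$
b\,\partial_x\log K_{x,b}(bz)=\log z-\log(1-bz)-\Psi(\kappa+1)+o(1),
$$

and $b^j\partial_x^j\log K_{x,b}=-\Psi_{j-1}(\kappa+1)+o(1)$ for $j\ge2$. The $o(1)$ terms do not depend on $z$. This gives the limit. The bound follows because $(1-bz)\{1+|\log(1-bz)|\}^r$ is bounded and $(1-bz)^{1/b-\kappa-1}\le e^{-3z/4}$ for small $b$.

(iii) Every sequence of design points with $b\to0$ has an interior or a boundary subsequence. Along it, the claims follow from (i), (ii) and dominated convergence. ∎

#### A.1.6. Proof of Lemma A.2

By continuity we may take $x\in S^\circ$. Let $h>0$ be small. For $\mathcal J=G$, take independent gamma variables $D_0,\dots,D_r$ with scale $b$ and shapes $x/b+1,h/b,\dots,h/b$. For $\mathcal J=B$, take the first $r+1$ coordinates of a Dirichlet vector with these parameters and last parameter $(1-x-rh)/b+1$.

For $A\subset\{1,\dots,r\}$, the variable $D_0+\sum_{i\in A}D_i$ has density $K_{x+|A|h,b}$. The $r$th forward difference of $x\mapsto\int K_{x,b}F$ with step $h$ is therefore

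$$
E\sum_A(-1)^{r-|A|}F\Big(D_0+\sum_{i\in A}D_i\Big)=E\Big\{D_1\cdots D_r\,F^{(r)}\Big(D_0+\sum_{i=1}^rU_iD_i\Big)\Big\}.
$$

We have $E(D_1\cdots D_r)=h^r\lambda_0(b)$. Weighting the joint law by $D_1\cdots D_r$ raises each of the $r$ parameters $h/b$ by one. Divide by $h^r$ and let $h\to0$. Under the weighted law, the argument of $F^{(r)}$ converges in distribution to $Y$ with all moments bounded. The identity follows. ∎

#### A.1.7. Proof of Lemma A.3

For $\mathcal J=G$ put $N=Y-x$. For $\mathcal J=B$, the sum $\Sigma=\xi+\xi'+\sum\zeta_i$ is gamma with shape $1/b+r+2$ and is independent of $Y$. In that case put

$$
N=b\Sigma(Y-x)=b\Big\{(1-x)\xi-x\xi'+\sum(U_i-x)\zeta_i\Big\}.
$$

In both cases $M_k=\lambda_kEN^k$.

A gamma variable with shape $a$ and unit scale has $k$th cumulant $(k-1)!\,a$. The $k$th cumulant of $N$ therefore has the form $b^{k-1}\rho\,p_k(x)+b^kq_k(x)$, where $p_k,q_k$ are polynomials, $p_1=0$, $p_2=1$ and $q_1=(1+r/2)\rho'$. For $\mathcal J=G$ these polynomials are constants. They equal the values at $x=0$ of their counterparts for $\mathcal J=B$.

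The moment-cumulant formula now gives (A2) with $s_{k,i}(0)=s_{k,i}^G$. It also gives (1). Parts (ii) and (iv) are read off from (A2). So is (i) for even $k$, and Lyapunov's inequality covers odd $k$.

For (iii), a term of (A2) with $k-i\ge m$ is at most $Cb^m(\rho+b)^{k-m}$ in absolute value. In any other term, expanding $\lambda_k$ leaves a remainder of at most $C\rho^ib^m$, and $i\ge(k-m)_+$.

For (v), $\mathcal A_m^Gx^i$ is the coefficient of $b^m$ in

$$
EY^i=\sum_{l=0}^i\binom il(x+b)\cdots(x+lb)\,b^{i-l}E\Big(\sum_jU_j\zeta_j\Big)^{i-l}.
$$

This polynomial is homogeneous of degree $i$ in $(x,b)$. Every summand has nonnegative coefficients, and in the summand $l=i$ all coefficients are positive. ∎

#### A.1.8. Proof of Lemma A.4

(i) By continuity we may take $x\in S^\circ$. Normalise $\|g\|_m=1$.

Suppose first that $\rho(x)\le b$. Expand $g(Y)$ about $x$ to degree $m-1$. The expected remainder is at most $E|Y-x|^m\le Cb^m$. By Lemma A.3(iii), the Taylor terms match the terms of $\sum_{j<m}b^j\mathcal A_jg$ with $k<m$, up to $Cb^m$. The terms with $k\ge m>j$ satisfy $|b^ja_{j,k}g^{(k)}|\le Cb^j\rho^{m-j}\le Cb^m$.

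Suppose next that $\rho(x)>b$. Expand to degree $2m-1$. Since $\rho$ is concave and nonnegative, $|Y-t|/\rho(t)\le|Y-x|/\rho(x)$ for $t$ between $x$ and $Y$ (cf. Ditzian and Totik 1987). The integral remainder is thus at most $|Y-x|^{2m}/\rho(x)^m$, whose mean is at most $Cb^m$. By Lemma A.3(iii), replacing $M_k/k!$ by $\sum_{j<m}a_{j,k}b^j$ in the $k$th Taylor term costs at most

$$
C\rho^{-(k-m)_+}b^m(\rho+b)^{(k-m)_+}\le Cb^m.
$$

(ii) On bounded sets, $|R_bg-\mathcal A_mg|\le C\|g\|_m$. For $m\ge1$ this follows from (i) and Lemma A.3(ii), and for $m=0$ it is trivial. If $g\in C^\infty(S)$ has bounded support, then (i) at order $m+1$ gives $R_bg-\mathcal A_mg=O(b)$. It therefore suffices to approximate $g$ by such functions in $\|\cdot\|_m$.

Put $g_\varepsilon(x)=g(x_\varepsilon)$, where $x_\varepsilon=x+\varepsilon$ for $\mathcal J=G$ and $x_\varepsilon=\varepsilon+(1-2\varepsilon)x$ for $\mathcal J=B$. Since $\rho(x)\le\rho(x_\varepsilon)$, the functions $\rho^jg_\varepsilon^{(m+j)}$ with $1\le j\le m$ are small near the endpoints, uniformly in small $\varepsilon$. Away from the endpoints, and for derivatives of order at most $m$, uniform continuity applies. Hence $\|g_\varepsilon-g\|_m\to0$. Finally, $g_\varepsilon\in C^{2m}(S)$, so it can be approximated in $C^{2m}$ by smooth functions with a common bounded support. ∎

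### A.2. Proof of Theorem 2.1

#### A.2.1. Sufficiency

For $\mathcal J=B$, apply Lemmata A.2 and A.4 to $f$. For $\mathcal J=G$ and $x\le M$, apply them to $\chi f$, where $\chi$ is smooth, has bounded support and equals one on $[0,M+1]$. By Lemma A.1(iii), the cut-off changes the mean by $O(b^{m+1})$.

#### A.2.2. Necessity

We treat (i) and (ii) together. Statements in square brackets refer to (ii).

**Step 1: the interior.** Each $\mu_b$ is continuous on $S$. By induction on $j$, each $c_j$ is a locally uniform limit of continuous functions, and so is continuous on $S$.

Let $\chi\in C_c^\infty(S^\circ)$. By (A1) and integration by parts,

$$
\int\chi(x)W_{x,b}(u)\,dx=(-1)^r\int\chi^{(r)}(x)K_{x,b}(x)e^{-I/b}dx.
$$

By Stirling's series, $b^{1/2}K_{x,b}(x)$ has an expansion in integer powers of $b$ with smooth coefficients, uniformly on $\operatorname{supp}\chi$. As a function of $x$, the phase $I$ has second derivative $1/\rho(x)$ and minimum zero at $x=u$.

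Apply Laplace's method: substitute $x=u+b^{1/2}z$ and expand by Taylor's formula. The half-integer powers of $b$ have odd integrands and drop out. We obtain

$$
\int\chi(x)W_{x,b}(u)\,dx=\sum_{j=0}^m\chi_j(u)b^j+O(b^{m+1}), \tag{A3}
$$

where the $\chi_j$ are continuous and supported in $\operatorname{supp}\chi$. The error is uniform for $u$ in a compact neighbourhood of $\operatorname{supp}\chi$ in $S^\circ$. Outside that neighbourhood $I$ is bounded away from zero, so (A3) is uniform over $u\in S^\circ$.

Integrate (A3) against $F\in C_c^\infty(S^\circ)$ and compare with Lemmata A.2 and A.4. This gives $\int\chi_jF=\int\chi\,\mathcal A_jF^{(r)}$. Thus $\chi_j$ is the formal adjoint of $\mathcal A_j\partial^r$ applied to $\chi$. Integrating (A3) against $P$ now yields

$$
\int\chi\mu_b=\sum_{j=0}^mb^j\langle\mathcal A_j\partial^rP,\chi\rangle+O(b^{m+1}),
$$

with derivatives in the sense of distributions on $S^\circ$.

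Comparing coefficients gives $\partial^rP=c_0$. Since $c_0\in C(S)$, the distribution $P$ has a density $f\in C^r(S)$. The comparison also gives $c_j=\mathcal A_jf^{(r)}$. Hence $\mathcal A_mf^{(r)}$ is continuous on $S$. [It is the distributional limit of $b^{-m}(\mu_b-\sum_{j<m}c_jb^j)$, and hence is essentially bounded on bounded sets.] This settles $m=0$.

The operator $\mathcal A_m$ has smooth coefficients, and its leading coefficient is positive on $S^\circ$. By variation of constants for distributions (Hörmander 1990, Section 3.1), $f^{(r)}\in C^{2m}(S^\circ)$. [Its derivative of order $2m-1$ is locally Lipschitz on $S^\circ$.] It remains to study $x\to0$.

**Step 2: the boundary for $m=1$.** Let $g=f^{(r)}$ and $q=\rho g''/2+(1+r/2)\rho'g'$. By (1), $q$ extends continuously to zero [is essentially bounded near zero]. Since $(\rho^{r+2}g')'=2\rho^{r+1}q$,

$$
g'(x)=\rho(x)^{-r-2}\Big(a+2\int_0^x\rho^{r+1}q\Big)
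$$

for some constant $a$. Boundedness of $g$ forces $a=0$. Hence $g'(x)\to2q(0)/(r+2)$ and $\rho g''=2q-(r+2)\rho'g'\to0$. [Both are essentially bounded.] This settles $m=1$.

**Step 3: reduction for $m\ge2$.** Either hypothesis implies the hypothesis of (i) at order $m-1$. By induction, $f^{(r)}\in\mathcal D_{m-1}$.

Let $\chi$ be smooth, equal to one on $[0,1/2]$ and zero beyond $3/4$. Put $g=\{\chi(f-p)\}^{(r)}$, extended by zero to $[0,\infty)$, where the polynomial $p$ is chosen so that

$$
g^{(k)}(0)=0\quad(k<m).
$$

In case (i), also choose the coefficient of $x^{r+m}$ in $p$ so that $\mathcal A_mg(0+)=0$. This is possible because $a_{m,m}(0)>0$, by Lemma A.3(iv) and (v). Lemmata A.1(iii), A.2 and A.4 and the hypothesis give

$$
R_bg(x)=o(1),\qquad\mathcal A_mg(x)=o(1)\qquad[\text{both }O(1)] \tag{A4}
$$

as $x\to0$ and $b=b_n\to0$ jointly.

We also need an a priori estimate. If $\tilde g$ has the interior regularity of $g$ and $H(z)=s^{-m}\tilde g(sz)$, then

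$$
\sum_{k=0}^{2m}s^{m-k}a_{m,k}(sz)H^{(k)}(z)=(\mathcal A_m\tilde g)(sz). \tag{A5}
$$

Let $\|\cdot\|$ be the essential supremum over a compact interval in $(0,\infty)$. For small $s$, Lemma A.3(iv) shows that the coefficients in (A5) are bounded on this interval and that the leading one is bounded away from zero. The interpolation inequality $\|H^{(k)}\|\le\varepsilon\|H^{(2m)}\|+C_\varepsilon\|H\|$ for $k<2m$ therefore gives

$$
\sum_{k=0}^{2m}\|H^{(k)}\|\le C\{\|H\|+\|(\mathcal A_m\tilde g)(s\,\cdot)\|\}. \tag{A6}
$$

It suffices to show that

$$
y(x):=|g^{(m)}(x)|\to0\quad[\text{stays bounded}]\quad\text{as }x\to0. \tag{A7}
$$

Indeed, (A7) gives $g(x)=o(x^m)$ $[O(x^m)]$. Then (A6) on $[1,2]$, with $\tilde g=g$, gives $x^jg^{(m+j)}(x)=o(1)$ $[O(1)]$ for $0\le j\le m$. This is the required boundary behaviour.

**Step 4: rescaling.** Suppose that (A7) fails. Then there are $t_l\to0$ with $y(t_l)\ge\delta>0$ [and $y(t_l)\to\infty$].

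The function $y$ is continuous on $(0,\infty)$ and has bounded support. Also $sy(s)\to0$ as $s\to0$, because $g\in\mathcal D_{m-1}$ and $m\ge2$. Hence $y(s)\min(s/t_l,t_l/s)$ attains its maximum at some $s_l$. Put $A_l=y(s_l)\ge y(t_l)$. Since $A_lt_l/s_l\ge\delta$ and $y$ is bounded outside each neighbourhood of zero, $s_l\to0$. Maximality gives

$$
y(s)\le A_l\max(s/s_l,s_l/s)\qquad(s>0).
$$

Let $\beta_l$ be the last term of $(b_n)$ that is at least $s_l$. By Assumption 2.3, $z_l:=s_l/\beta_l\in[c,1]$. Define

$$
g_l(u)=g(u)-g^{(m-1)}(s_l)\frac{u^{m-1}}{(m-1)!},\qquad H_l(z)=\frac{g_l(\beta_lz)}{A_l\beta_l^m}.
$$

Then

$$
|H_l^{(m)}(z_l)|=1,\qquad|H_l^{(m)}(z)|\le C\max(z,1/z),\qquad H_l^{(m-1)}(z_l)=0,
$$

and $H_l^{(k)}(0)=0$ for $k\le m-2$. Integration gives $|H_l(z)|\le C(1+z^{m+1})$.

We have $g^{(m-1)}(s_l)\to0$, and $R_b$ applied to a fixed polynomial is locally bounded uniformly in $b$, by Lemma A.3(iii). So (A4) also holds for $g_l$. In both cases it follows that

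$$
A_l^{-1}(R_{\beta_l}g_l)(\beta_lz)\to0,\qquad A_l^{-1}(\mathcal A_mg_l)(\beta_lz)\to0, \tag{A8}
$$

uniformly on compact subsets of $(0,\infty)$, the second limit in the essential sense.

By (A6) and the Arzelà–Ascoli theorem, a subsequence of $H_l$ converges in $C^{2m-1}$ on such sets to a function $H$. We may also assume $z_l\to z_*>0$. The limit has polynomial growth and satisfies $|H^{(m)}(z_*)|=1$. It extends continuously to zero, since $|H^{(m)}(z)|\le C/z$ near zero and $m\ge2$. By (A5), (A8) and Lemma A.3(iv),

$$
\mathcal A_m^GH=0\quad\text{on }(0,\infty). \tag{A9}
$$

The first expression in (A8) equals

$$
\lambda_0(\beta_l)EH_l(Y_{\beta_lz,\beta_l}/\beta_l)-\sum_{j<m}\sum_{k\le2j}\beta_l^{j-k}a_{j,k}(\beta_lz)H_l^{(k)}(z).
$$

By its definition, $Y_{bz,b}/b$ converges in distribution to the positive variable $Y_{z,1}^G$ as $b\to0$. Its moments are bounded by Lemma A.3(i). The common polynomial bound on the $H_l$ therefore allows passage to the limit:

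$$
T_1^GH=\sum_{j<m}\mathcal A_j^GH\quad\text{on }(0,\infty). \tag{A10}
$$

**Step 5: the limit cannot exist.** By Lemma A.3(iv), (A9) is an Euler equation. So $H$ is a finite linear combination of the linearly independent functions $z^s(\log z)^i$, with $s\in\mathbb C$ and integers $i\ge0$. Call such a term *singular* unless $i=0$ and $s$ is a nonnegative integer. The operator $\mathcal A_j^G$ lowers each exponent $s$ by $j$ and maps polynomials to polynomials.

The right side of (A10) is thus a finite combination of the same kind. In particular, it is annihilated by $\pi(z\,d/dz)$ for some nonzero polynomial $\pi$. By Lemma A.2, the left side is

$$
\frac{d^r}{dz^r}\left\{\frac1{\Gamma(z+1)}\int_0^\infty u^ze^{-u}F(u)\,du\right\},
$$

where $F$ is an $r$-fold primitive of $H$. This function is analytic for $\operatorname{Re}z>-1$. Its Taylor coefficients $h_i$ at zero satisfy $\pi(i)h_i=0$, so only finitely many are nonzero. Both sides of (A10) are therefore polynomials.

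If $H$ had singular terms, choose one whose exponent has the largest real part. It occurs in $\mathcal A_0^GH=H$ and in no $\mathcal A_j^GH$ with $j\ge1$. It would survive on the right side of (A10), which is impossible. So $H$ is a polynomial.

By (A9) and Lemma A.3(v), the degree of $H$ is less than $m$. This contradicts $|H^{(m)}(z_*)|=1$ and proves (A7). ∎

### A.3. Proof of Theorem 2.2

#### A.3.1. Proof of (i)

Apply Lemma A.1 and dominated convergence. In the interior, Parseval's identity gives

$$
\int\{\phi^{(r)}\}^2=\frac1{2\pi}\int t^{2r}e^{-t^2}dt=\frac{\Gamma(r+1/2)}{2\pi}.
$$

At the boundary, divide $\int_0^\infty z^{s+t}e^{-2z}dz=\Gamma(s+t+1)/2^{s+t+1}$ by $\Gamma(s+1)\Gamma(t+1)$ and differentiate under the integral sign.

#### A.3.2. Proof of (ii)

Suppose that $P$ has a density that is bounded on bounded sets. Lemma A.1(iii) gives $|\mu_b|\le C\sigma^{-r}$ for bounded $x$, and hence

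$$
\mu_b^2/V_b=O(\sigma)\to0\quad\text{locally uniformly}. \tag{A11}
$$

Now let $f\in C(S)$. By Lemma A.1(iii), for bounded $x$ and each $\delta>0$,

$$
|Q_b(x)/V_b(x)-f(x)|\le\sup_{|u-x|\le\delta}|f(u)-f(x)|+o(1).
$$

Together with (A11), this proves sufficiency.

Conversely, let $(Q_b-\mu_b^2)/V_b\to q$ locally uniformly. Then $q$ is continuous on $S$. Since $P$ is not a point mass, there is $\delta>0$ with $P(|X_1-x|>\delta)\ge\delta$ for all $x$. Lemma A.1(iii) and the Cauchy–Schwarz inequality give

$$
|\mu_b|\le\{(1-\delta)Q_b\}^{1/2}+o(1).
$$

Thus $Q_b-\mu_b^2\ge\delta Q_b/2-o(1)$. It follows that $Q_b/V_b$ is bounded on bounded sets, uniformly for large $n$.

Let $\chi\in C_c(S^\circ)$. By Lemma A.1(i), $\int\chi(x)W_{x,b}^2(u)V_b(x)^{-1}dx$ is bounded uniformly in $u$ and small $b$. The substitution $x=u+\{b\rho(u)\}^{1/2}z$ and the same lemma show that it tends to $\chi(u)$. Hence

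$$
\int\chi\,Q_b/V_b\to\int\chi\,dP.
$$

So $P$ has a density that is bounded on bounded sets. Now (A11) applies and gives $Q_b/V_b\to q$ locally uniformly. Therefore $q$ is a density of $P$. ∎

### A.4. Proof of Theorem 2.3

Let $b=\epsilon_n(x)^{1/(2m)}$. Since $\sigma^2\asymp\max(b\rho,b^2)$, we have $nb^{2m}\sigma^{2r+1}\asymp1$. Both $b$ and $\sigma$ tend to zero uniformly for bounded $x$.

*Upper bound.* The sum $\sum_{l=1}^m(-1)^{l-1}\binom mll^j$ equals one for $j=0$ and zero for $1\le j<m$. By Lemmata A.2 and A.4(i), the bias of $\tilde f_b^{(r)}(x)$ is at most $CLb^m$ in absolute value. Since $f\le L$, its variance is at most $CL/(n\sigma^{2r+1})\asymp b^{2m}$.

*Lower bound.* Let $f_0(u)=e^{-u}$ for $\mathcal J=G$ and $f_0=1$ for $\mathcal J=B$. Take $L$ so large that $f_0\in\Theta_m(L/2)$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi^{(r)}(0)=1$. For small $\delta>0$, put

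$$
h(u)=\delta\sigma^rb^m\psi\Big(\frac{u-x}\sigma\Big),\qquad a=\int_Sh,\qquad f_1=(1-a)f_0+h.
$$

Then $a=O(\delta\sigma^{r+1}b^m)$, and $f_1$ is a density for large $n$.

Since $b\le\sigma\le1$, the derivatives of $h$ up to order $r+m$ are bounded by $C\delta$. On the support of $h$ we have $\rho(u)\le\rho(x)+\sigma\le2\sigma^2/b$. Hence

$$
\rho^j|h^{(r+m+j)}|\le C\delta(b/\sigma)^{m-j}\le C\delta\qquad(1\le j\le m).
$$

So $f_1\in\Theta_m(L)$ for small $\delta$ and large $n$.

Moreover, $f_1^{(r)}(x)-f_0^{(r)}(x)=\delta b^m\{1+o(1)\}$, and

$$
\int(f_1-f_0)^2/f_0\le C\sigma^{2r+1}b^{2m}\le C/n.
$$

The $\chi^2$-divergence between the two sample laws is thus bounded. In that case the larger error probability of any test between them is bounded away from zero (Tsybakov 2009, Theorem 2.2). The maximal risk of every estimator is therefore at least $cb^{2m}$. ∎

### A.5. Proof of Theorem 2.4

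#### A.5.1. Sufficiency

For each $\varepsilon>0$, uniform continuity gives

$$
|\log f(u)-\log f(x)|\le\varepsilon+C_\varepsilon|\sqrt u-\sqrt x|. \tag{A12}
$$

It suffices to consider an interior or a boundary sequence of design points, possibly unbounded. Under the corresponding substitution in Lemma A.1, $|\sqrt u-\sqrt x|\le C\sqrt b\,(1+|z|)$. Thus $f(u)/f(x)\to1$ for each $z$, and eventually $f(u)/f(x)\le Ce^{|z|/8}$ for all $z$. Dominated convergence gives $Q_b/(fV_b)\to1$ and $|\mu_b|\le C\sigma^{-r}f(x)$.

By (A12), $1\ge\int_x^{(\sqrt x+1)^2}f\ge c(1+\sqrt x)f(x)$. Hence $\mu_b^2/(fV_b)\le C\sigma f(x)\le C\sqrt b\to0$.

#### A.5.2. Necessity

For one large $n$, $f\le2(Q_b-\mu_b^2)/V_b$, so $f$ is locally bounded. It is then a locally uniform limit of continuous functions, and hence continuous. So $F(t)=f(t^2)$ is continuous and positive, and only large $t$ need attention. Fix $\varepsilon\in(0,1/4)$, and fix $b=b_n$ for which the supremum in the theorem is at most $\varepsilon$. Constants may now depend on $b$.

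We first show that $\mu_b^2(x)=o\{Q_b(x)\}$ as $x\to\infty$. Fix $M>0$. The formulae for $\ell_j$ in the proof of Lemma A.1 give

$$
W_{x,b}(u)=K_{x,b}(u)\{b^{-1}\log(u/x)\}^r\{1+o(1)\}
$$

uniformly for $0<u\le3M$. Because of the factor $u^{x/b}$, we have $\sup_{(0,M]}|W_{x,b}|=o(\inf_{[2M,3M]}|W_{x,b}|)$. This is $o(Q_b^{1/2})$, since $P[2M,3M]>0$. The contribution of $u>M$ to $|\mu_b|$ is at most $\{P(X_1>M)Q_b\}^{1/2}$. Letting $M\to\infty$ proves the claim.

Put $\omega_t(v)=2(t+v)W_{t^2,b}^2\{(t+v)^2\}/V_b(t^2)$ for $v>-t$, and $\omega_t(v)=0$ otherwise. Set $F=0$ on the negative axis. For large $t$,

$$
(1-2\varepsilon)F(t)\le\frac{Q_b(t^2)}{V_b(t^2)}=\int\omega_t(v)F(t+v)\,dv\le(1+2\varepsilon)F(t). \tag{A13}
$$

By Lemma A.1(i) and (A1), $\omega_t(v)\le C(1+|v|)e^{-v^2/b}$ for large $t$. Also, $\omega_t$ converges uniformly on compact sets to a positive multiple of $\{\phi^{(r)}(2v/\sqrt b)\}^2$.

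This limit has finitely many zeros. So for some $a>0$ and all large $t$, $\omega_t\ge c$ on $a\le|v|\le a+4$. Using (A13) twice,

$$
F(t)\ge c\int_{t+a}^{t+a+4}F(s)\,ds\ge c\int_{t+a}^{t+a+4}\int_{s-a-4}^{s-a}F(w)\,dw\,ds\ge c\int_{t-3}^{t+3}F. \tag{A14}
$$

Let $J_i=\int_i^{i+1}F$ for integers $i\ge0$. Integrating (A14) over $[i,i+1]$ gives $J_{i\pm1}\le CJ_i$ for large $i$. Every $J_i$ is positive and finite, so after enlarging $C$ we have $J_j\le C^{|j-i|}J_i$ for all $i,j\ge0$. Combined with (A14), this gives a constant $\Lambda$ such that

$$
\int e^{-\Lambda|v|}F(t+v)\,dv\le CF(t)\quad\text{for large }t.
$$

The Gaussian bound and the convergence of $\omega_t$ imply that

$$
\sup_ve^{\Lambda|v|}|\omega_{t+h}(v-h)-\omega_t(v)|\to0\quad\text{as }t\to\infty,\ h\to0.
$$

For large $t$ and small $|h|$, the integrals in (A13) at $t$ and $t+h$ therefore differ by at most $\varepsilon F(t)$. Hence

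$$
\frac{1-3\varepsilon}{1+2\varepsilon}\le\frac{F(t+h)}{F(t)}\le\frac{1+3\varepsilon}{1-2\varepsilon}.
$$

Since $\varepsilon$ is arbitrary and $\log F$ is uniformly continuous on compact subsets of $[0,\infty)$, it is uniformly continuous on $[0,\infty)$. ∎
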